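\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\GF}{\mathrm{GF}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Full-Length Cyclotomic Fast Fourier Transforms over
Characteristic-2 Fields with Asymptotically Fewer than Three
Multiplications per Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclotomic fast Fourier transforms (CFFTs) compute the discrete Fourier
transform of length $n=2^m-1$ over $\GF(2^m)$ with few multiplications.
Wu and Yan bounded their cost by $O(n(\log n)^{\log_2(3/2)})$
multiplications and $O(n^2/(\log n)^{\log_2(8/3)})$ additions. In this
paper, we process the short convolutions of a CFFT jointly. This takes
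$(5/2+o(1))n$ multiplications for odd $m$ and $(11/4+o(1))n$ for even
$m$. With a recent bound for Kronecker powers, the same algorithms use
only $n(\log n)^{1/2+o(1)}$ additions. We also prove that every linear
algorithm needs $(2-o(1))n$ multiplications, and that for odd $m$ every
algorithm of the usual bilinear form needs $(9/4-o(1))n$. When a
multiplication is charged as $2m-1$ additions, the new CFFTs are
therefore within a factor $11/8+o(1)$ of the best linear algorithm. All
these results are asymptotic in $m$.
\end{abstract}

\section{Introduction}
Discrete Fourier transforms (DFTs) over fields of characteristic two are
a basic step in encoding and decoding Reed--Solomon codes. In these
fields an addition is a bitwise exclusive or, while a multiplication
needs a much larger circuit. The two operations are therefore counted
separately, and most effort goes into saving multiplications.

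The cyclotomic fast Fourier transform (CFFT) of Trifonov and Fedorenko
\cite{TF} splits a DFT into short cyclic convolutions and one binary
matrix. For length $n=2^m-1$ over $\GF(2^m)$, Wu and Yan \cite{WY} proved
that $O(n(\log n)^{\log_2(3/2)})$ multiplications and
$O(n^2/(\log n)^{\log_2(8/3)})$ additions suffice. The second bound left
CFFTs far behind other fast transforms in overall cost.

Each count can be lowered by known methods. Fedorenko \cite{Fed} needs
about $\frac12n\log_2m$ multiplications when $m$ is a power of two.
Applying the Chudnovsky algorithm \cite{CC} to each convolution gives
$O(n)$ for all $m$. The constant then comes from the bilinear complexity
of $\GF(2^d)$ over $\GF(2)$, which is at least $3.52d$ for large $d$ (see
\cite{STV}). In another direction, work that began with \cite{OAI} has
produced Fourier circuits with $n(\log n)^{1/2+o(1)}$ gates (see
\cite[Sec.~1.1]{Tom}). Every gate of those circuits may multiply by field
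constants.

In this paper, we use the fact that almost all convolutions in a CFFT
have the same fixed operand. An identity over $\GF(8)$ lets a large batch
of them share their multiplications, at an average cost of about $5m/2$
each. This gives asymptotically at most $2.5$ multiplications per point
for odd $m$ and $2.75$ for even $m$. We then bring the additive
complexity of the same algorithms down to $n(\log n)^{1/2+o(1)}$.
Finally, we prove asymptotic lower bounds of $2$ multiplications per
point for all linear algorithms, and of $2.25$ for bilinear algorithms
with $m$ odd. We do not determine the exact constant.

\section{Cyclotomic Fast Fourier Transforms}
\label{sec:CFFT}
We first fix notation and recall the factorization of \cite{TF}. Let
$\F=\GF(2^m)$, let $n=2^m-1$, and let $\alpha$ be a primitive element of
$\F$. The DFT matrix is $W=(\alpha^{ij})_{0\le i,j<n}$.

The cyclotomic cosets are the orbits of doubling modulo $n$. Let there be
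$k$ of them, with representatives $s_i$ and sizes $m_i\mid m$. A coset of
size $m$ is \emph{full}, and $K$ denotes the number of full cosets. The
other cosets correspond to elements of proper subfields, so together they
contain fewer than $2^{m/2+1}$ indices. Hence both $k$ and $K$ are
$n/m+O(\sqrt n)$.

For each $d\mid m$, let $\gamma_d$ generate a normal basis of $\GF(2^d)$,
and put $L_d=(\gamma_d^{2^{s+t}})_{0\le s,t<d}$. Up to a permutation of
its columns,
\[
  W=AL,\qquad L=L_{m_0}\oplus\dots\oplus L_{m_{k-1}},
\]
where row $j$ of the binary matrix $A$ lists the normal-basis coordinates
of the elements $\alpha^{js_i}\in\GF(2^{m_i})$, $0\le i<k$. The blocks
with $m_i<m$ can be applied directly with $O(m\sqrt n)$ operations in
total, so we disregard them.

Write $\gamma=\gamma_m$ and $a_i=\gamma^{2^i}$. In $\F[z]/(z^m-1)$ define
\[
  g=\sum_{i=0}^{m-1}a_iz^i,\qquad \tilde g=\sum_{i=0}^{m-1}a_iz^{2i}.
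\]
Entry $s$ of $L_mx$ is the coefficient of $z^s$ in
$g\sum_tx_tz^{-t}$. Thus applying $L$ amounts to $K$ products by $g$.

A \emph{linear algorithm} is a straight-line program in which each step
adds two earlier values or multiplies one by a precomputed constant from
$\F\setminus\GF(2)$. It is \emph{bilinear} if no multiplication depends
on the result of another, as in the CFFTs of \cite{TF,CY,WY}. A bilinear
algorithm for $W$ with $t$ multiplications gives
\begin{equation}\label{eq:bil}
  W=D+C\Lambda B,
\end{equation}
where $B,C,D$ are binary and $\Lambda$ is a $t\times t$ diagonal matrix
with diagonal entries in $\F\setminus\GF(2)$. A network of additions that
applies a binary matrix to bits also applies it to vectors over $\F$.

\section{Computational Complexities over Characteristic-2 Fields}
This section proves the following theorem.

\begin{thm}\label{thm:main}
For the DFT of length $n=2^m-1$ over $\GF(2^m)$, the following hold as
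$m\to\infty$.
\begin{enumerate}
\item[(a)] There is a linear algorithm with $n(\log n)^{1/2+o(1)}$
additions and at most $(5/2+o(1))n$ multiplications if $m$ is odd, or at
most $(11/4+o(1))n$ if $m$ is even. For odd $m$ it is bilinear.
\item[(b)] Every linear algorithm uses at least $(2-o(1))n$
multiplications.
\item[(c)] For odd $m$, every bilinear algorithm uses at least
$(9/4-o(1))n$ multiplications.
\end{enumerate}
\end{thm}

The multiplication counts are proved directly. The addition count uses
the four results below, where
$Z=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$.
\begin{enumerate}
\item[(F1)] For every $\varepsilon>0$, the binary matrix $Z^{\otimes j}$
can be applied with $O_\varepsilon(2^j(1+j)^{1/2+\varepsilon})$
additions. This is the unconditional Theorem~E(a) of the preprint
\cite{Tom}, taken over $\GF(2)$.
\item[(F2)] Two $m\times m$ matrices over $\GF(2)$ can be multiplied by a
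bilinear algorithm with $O(m^{5/2})$ operations \cite{CW}. So a fixed
binary $m\times m$ matrix can be applied to $O(n/m)$ vectors with
$O(n\sqrt m)$ additions.
\item[(F3)] Over any field of characteristic two, the product by a fixed
polynomial, with both degrees below $s$, has a linear circuit of size
$s(\log s)^{O(1)}$ and depth $(\log s)^{O(1)}$ \cite{Sch}.
\item[(F4)] For large $X$ there is an integer
$\lambda\le(\log X)^{O(\log\log\log X)}$ such that the primes $p$ with
$p-1\mid\lambda$ have product greater than $X$ \cite{APR}.
\end{enumerate}

\subsection{Multiplicative Complexities}
\label{sec:mult}
We will express many simultaneous products by $g$ and $\tilde g$ through
ten applications of one diagonal matrix over $\F$. The diagonal matrix
comes from commuting idempotents. Linear combinations of few idempotents
have been studied for single matrices \cite{Rab}. Here we need one
formula whose coefficients do not depend on the element represented. Two
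lemmas provide it. Sums over $\theta$ range over $\GF(8)$.

\begin{lem}\label{lem:Q}
There are $4\times4$ matrices $Q_\theta$ over $\GF(8)$ with
$\sum_\theta\rk Q_\theta\le10$ and
\[
 \sum_\theta Q_\theta=\sum_\theta\theta Q_\theta=0,\qquad
 \sum_\theta\theta^2Q_\theta=\diag(1,1,0,0),\qquad
 \sum_\theta\theta^4Q_\theta=\diag(0,0,1,1).
\]
\end{lem}

\begin{proof}
Let $J=\diag(0,1)$ and
\[
 c(x)=\begin{pmatrix}x^3+1&1\\1&x^3+x^2+x\end{pmatrix},\qquad
 Q_\theta=\begin{pmatrix}\theta I+J\\I\end{pmatrix}c(\theta)
          \begin{pmatrix}\theta I+J&I\end{pmatrix}.
\]
The determinant of $c(x)$ is $x^6+x^5+\dots+1$, which vanishes at the six
elements of $\GF(8)\setminus\GF(2)$. The ranks therefore sum to at most
$6+2\cdot2=10$.

For $0\le j\le9$, the sum $\sum_\theta\theta^j$ is $1$ if $j=7$ and $0$
otherwise. Since $c(x)=x^3I+x^2J+xJ+c(0)$, the matrices
$\nu_j=\sum_\theta\theta^jc(\theta)$ are
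$\nu_0=\dots=\nu_3=0$, $\nu_4=I$ and $\nu_5=\nu_6=J$. Now put
$j=0,1,2,4$ in
\[
 \sum_\theta\theta^jQ_\theta=
 \begin{pmatrix}
 \nu_{j+2}+J\nu_{j+1}+\nu_{j+1}J+J\nu_jJ&\nu_{j+1}+J\nu_j\\
 \nu_{j+1}+\nu_jJ&\nu_j
 \end{pmatrix}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:T}
Let $p$ lie in a commutative $\GF(8)$-algebra. For $\theta\in\GF(8)$ put
\[
 \xi=\theta^2p+\theta^4p^2+\theta p^4,\qquad
 T_\theta(p)=\begin{pmatrix}\xi&\theta\\ \theta(p^8+p)&\xi+1\end{pmatrix}.
\]
Then $\sum_\theta Q_\theta\otimes T_\theta(p)=\diag(p,p,p^2,p^2)\otimes
I_2$. Moreover $T_0(p)=J$, and for $\theta\ne0$,
\[
 T_\theta(p)=UVJV^{-1}U^{-1},\qquad
 U=\begin{pmatrix}\theta&0\\ \xi&1\end{pmatrix},\quad
 V=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:Q}, because
\[
 T_\theta(p)=J+\theta\begin{pmatrix}p^4&1\\p^8+p&p^4\end{pmatrix}
 +\theta^2pI+\theta^4p^2I.
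\]
From $\theta^8=\theta$ we get $\xi^2+\xi=\theta^2(p^8+p)$. Hence
$T_\theta(p)$ annihilates $(\theta,\xi)^T$ and fixes
$(\theta,\xi+1)^T$. These two vectors are the columns of $UV$.
\end{proof}

We use these lemmas in the commutative rings
\[
 E=\GF(8)[z]/(z^m-1),\qquad R=E\otimes_{\GF(2)}\F .
\]
The factor $\GF(8)$ is kept distinct from any subfield of $\F$. An
element of $R$ is stored as three polynomials in $\F[z]/(z^m-1)$, and a
product by $g$ or $\tilde g$ acts on the three separately. A product by a
fixed element of $E$ is a binary matrix, so it needs only additions. A
product by a fixed element of $\F$ needs at most $3m$ multiplications.

Consider vectors over $R$ indexed by $v\in\{0,1\}^m$. For a $2\times2$
matrix $M$, let $M^{(i)}$ be the Kronecker product with $M$ in position
$i$ and identities elsewhere. Define
\[
 H_\theta=\sum_{i=0}^{m-1}a_i\,T_\theta(z^i)^{(i)},\qquad
 \Delta=\sum_{i=0}^{m-1}a_iJ^{(i)}
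       =\diag\Big(\sum_ia_iv_i\Big)_{v}.
\]
Applying Lemma~\ref{lem:T} in each position gives
\begin{equation}\label{eq:key}
 \sum_\theta Q_\theta\otimes H_\theta
   =\diag(g,g,\tilde g,\tilde g)\otimes I .
\end{equation}
It also gives $H_0=\Delta$ and, for $\theta\neq0$,
\begin{equation}\label{eq:diag}
 H_\theta=\mathcal U_\theta\mathcal V\,\Delta\,
          \mathcal V^{-1}\mathcal U_\theta^{-1}.
\end{equation}
Here $\mathcal V=V^{\otimes m}$, and $\mathcal U_\theta$ is the Kronecker
product of the matrices $U$ for $p=z^0,\dots,z^{m-1}$. These matrices and
their inverses have entries in $E$, while $\Delta$ has entries in $\F$.

Identity \eqref{eq:key} treats $12\cdot2^m$ polynomials at once, but the
CFFT supplies only about $2^m/m$. We therefore restrict the index set, as
in trimmed M\"obius inversion \cite{BHKK}. For $0\le w\le h\le m$, let
$S_w$ be the set of $v$ with at most $w$ ones among the first $h$
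coordinates. It is closed downward in the coordinatewise order.

\begin{lem}\label{lem:batch}
For $w<h$, a bilinear algorithm with at most $30m|S_{w+1}|$
multiplications multiplies $6|S_w|$ polynomials by $g$ and another
$6|S_w|$ polynomials by $\tilde g$.
\end{lem}

\begin{proof}
Write $M[S]$ for the principal submatrix of $M$ on $S$. Identity
\eqref{eq:key} remains true with $H_\theta[S_w]$ in place of $H_\theta$,
and its right side is then the required map. Split the $Q_\theta$ into at
most ten matrices of rank one. Each calls for one application of some
$H_\theta[S_w]$, preceded and followed by $\GF(8)$-linear combinations.
It remains to apply $H_\theta[S_w]$ with $3m|S_{w+1}|$ multiplications.
This is clear for $\theta=0$.

For $\theta\ne0$, put $S=S_{w+1}$ and
$H'=\mathcal V\Delta\mathcal V^{-1}=\sum_ia_i(VJV^{-1})^{(i)}$. Let
$v\in S_w$. If $(\mathcal U_\theta)_{vx}\ne0$, then $x\le v$, so
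$x\in S_w$. If also $H'_{xy}\ne0$, then $x$ and $y$ differ in at most one
coordinate, so $y\in S$. Hence $H_\theta[S_w]$ is a submatrix of
$\mathcal U_\theta[S]\,H'[S]\,\mathcal U_\theta^{-1}[S]$. Next,
$(\mathcal V^{-1})_{sy}\ne0$ implies $s\le y$, so
$H'[S]=\mathcal V[S]\,\Delta[S]\,\mathcal V^{-1}[S]$. Among the five
resulting factors, only $\Delta[S]$ needs multiplications, and it needs
at most $3m|S|$.
\end{proof}

For large $m$ take $h=\lceil\sqrt m\rceil$ and
$w=\lfloor h/2-h^{2/3}\rfloor$. Hoeffding's inequality gives
$|S_w|\le2^m\exp(-2h^{1/3})\le2^m/m^2$. For $1\le j\le h^{1/3}$ we have
$\binom h{w+1}/\binom h{w+1-j}=(1+O(h^{-1/3}))^j=O(1)$. Therefore
\[
 \frac{|S_{w+1}|}{|S_w|}
 =1+\binom h{w+1}\Big/\sum_{i\le w}\binom hi=1+O(h^{-1/3}).
\]
Divide the $K$ full blocks into batches of $12|S_w|$, padding the last
batch with zeros. Lemma~\ref{lem:batch} then uses at most
\begin{equation}\label{eq:count}
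 \Big(\frac K{12|S_w|}+1\Big)\,30m|S_{w+1}|=\Big(\frac52+o(1)\Big)n
\end{equation}
multiplications. Half of the products are by $\tilde g$, and we must
still convert them into products by $L_m$.

\emph{Odd $m$.} The substitution $z\mapsto z^2$ is an automorphism of
$\F[z]/(z^m-1)$ that permutes coefficients and sends $g$ to $\tilde g$.
The conversion is therefore free, and the algorithm remains bilinear.

\emph{Even $m=2d$.} Here we use Fedorenko's halving step \cite{Fed}. Put
$\delta=\gamma+\gamma^{2^d}$. The elements $\delta^{2^i}=a_i+a_{i+d}$,
$0\le i<d$, form a normal basis of $\GF(2^d)$, and
$\tilde g=\sum_{i<d}\delta^{2^i}z^{2i}$. A product by $\tilde g$ acts on
even and odd coefficients separately. Up to permutations, it thus
computes two products $y'=L'x'$ and $y''=L'x''$, where
$L'=(\delta^{2^{s+t}})_{0\le s,t<d}$.

Choose $\beta\in\F$ with $\beta^{2^d}+\beta=1$. Let $b_0,\dots,b_{m-1}$
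be the basis of $\F$ consisting of the $\delta^{2^t}$ followed by the
$\beta\delta^{2^t}$. Then $L_m=(b_t^{2^s})_{s,t}\,M$ for a binary matrix
$M$. If $Mx=(x',x'')$, then entries $s$ and $s+d$ of $L_mx$ are
\[
 y'_s+\beta^{2^s}y''_s\quad\text{and}\quad
 y'_s+\beta^{2^s}y''_s+y''_s\qquad(0\le s<d).
\]
This costs $m/2$ further multiplications on $K/2+o(K)$ blocks, which adds
$(1/4+o(1))n$ to \eqref{eq:count}. The multiplication counts in
Theorem~\ref{thm:main}(a) follow.

\subsection{Additive Complexities}
\label{sec:add}
We first count the additions of Sec.~\ref{sec:mult}. Let $S=S_{w+1}$. A
product by a single term $cz^j\in E$, with $c\in\GF(8)$, takes $O(m)$
additions. So the linear combinations arising from the $Q_\theta$ cost
$O(m|S|)$ per batch.

Since $S$ is closed downward and each $U$ is lower triangular,
$\mathcal U_\theta[S]$ is the product of the $m$ matrices $U^{(i)}[S]$.
Each $\xi$ is a sum of three terms, so the first $h$ of these factors
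cost $O(hm|S|)$ together. In the other $m-h$ coordinates, $S$ is a
disjoint union of whole cubes. There we write each $U$ as
$\diag(\theta,1)$ times three matrices
\[
 \begin{pmatrix}1&0\\e&1\end{pmatrix}=\diag(1,e)\,Z\,\diag(1,e^{-1}),
\]
one for each term $e$ of $\xi$. The Kronecker product becomes three
copies of $Z^{\otimes(m-h)}$ and a bounded number of diagonal matrices
whose entries are single terms. The matrices $\mathcal U_\theta^{-1}[S]$
and $\mathcal V^{\pm1}[S]$ are treated in the same way, since $V=V^{-1}$
is $Z$ with its indices exchanged. By (F1), a batch takes
$m|S|\cdot m^{1/2+o(1)}$ additions. For even $m$, the matrix $M$ is
handled by (F2). Altogether $L$ takes $n(\log n)^{1/2+o(1)}$ additions.

For the matrix $A$ we need products by fixed binary polynomials. The
bound in the next lemma is known for Boolean circuits (see
\cite[Sec.~1.2]{Tom}). We need a circuit made of additions alone, so we
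include a derivation from (F1). It combines the transform lengths of
\cite{HHL}, the passage from Fourier transforms to tensor powers
\cite{OAI}, and the borrowing of occupied registers \cite{BCKLS}. We also
use Bluestein's identity $ij=\binom{i+j}2-\binom i2-\binom j2$, which
writes any matrix $(\omega^{ij})$ as a Hankel matrix between two diagonal
matrices.

\begin{lem}\label{lem:conv}
The product by a fixed binary polynomial, with both degrees below $N$,
takes $N(\log N)^{1/2+o(1)}$ additions.
\end{lem}

\begin{proof}
Let $\ell=\log_2N$, and take $\lambda$ from (F4) with $X=N^3$. Then
$\log\lambda=\ell^{o(1)}$. The primes up to $\ell$ have product at most
$4^\ell=N^2$. So we can choose an even number of distinct primes
$p_1,\dots,p_{2u}>\ell$, with $p_i-1\mid\lambda$, whose product $N'$
satisfies $N/(\lambda(\lambda+1)^2)<N'\le N/\lambda$. Note that
$2u\le\ell$ and that $\lambda$ is even. Let $r$ be the least multiple of
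$\lambda$ with $rN'\ge8N$. Then $rN'\le9N$ and $r=O(\lambda^3)$, and
$G=\GF(2^r)$ contains the $N'$-th roots of unity.

Cutting both polynomials into pieces of $r/2$ bits reduces their product
to a cyclic convolution of length $N'$ over $G$. Reduction modulo a fixed
polynomial takes two products by fixed polynomials. So by (F3), an
addition or a product by a constant in $G$ costs $r\ell^{o(1)}$ binary
additions. It therefore suffices to compute the DFT of length $N'$ with
$N'\ell^{1/2+o(1)}$ operations in $G$.

Up to permutations, this DFT is $\bigotimes_iW_{p_i}$, where $W_p$ is a
DFT matrix of order $p$. It is the product of
$\bigotimes_{i\le u}(W_{p_i}\otimes I_{p_{u+i}})$ and the analogous
matrix with the two halves exchanged. Enlarge each identity factor by
one, which multiplies the size by at most $(1+1/\ell)^\ell<3$. Each of
the $u$ factors is now a direct sum of copies of some $W_p\oplus W_p$.

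Call a matrix a \emph{layer} if it is a monomial matrix times a direct
sum of copies of $Z$ and $(1)$. A Kronecker product of $u$ layers is, up
to monomial matrices, a direct sum of powers $Z^{\otimes j}$ with
$j\le u$. By (F1) it costs $\ell^{1/2+o(1)}$ operations per coordinate.
Since $p\le\lambda+1$, it remains to write $W_p\oplus W_p$ as a product
of $(\log p)^{O(1)}$ layers.

The updates $y\leftarrow y+W_px$, $x\leftarrow x+W_p^{-1}y$,
$y\leftarrow y+W_px$ send $(x,y)$ to $(W_p^{-1}y,W_px)$, and $W_p^{-1}$
is $W_p$ with its rows permuted. By Bluestein's identity, we need only
realize $y\leftarrow y+Hx$ for a Hankel matrix $H$. Cut $H$ into
$(\log p)^{O(1)}$ blocks of order at most $p/(\log p)^c$. For a large
enough constant $c$, (F3) gives each block $H_0$ a circuit with at most
$p$ gates, depth $(\log p)^{O(1)}$, and fan-in and fan-out at most two.
Larger fan-outs are replaced here by trees of copies.

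Assign each gate its own coordinate among the $2p$ available, avoiding
the inputs $x_0$ and the targets $y_0$ of the block. Level by level, add
to each gate's coordinate the prescribed combination of the coordinates
of its predecessors. The output gates then hold $H_0x_0+e$, where $e$
depends only on the initial contents of the gate coordinates. Add them to
$y_0$ and undo the gate updates. Repeat this with the wires from $x_0$
omitted, which adds $e$ to $y_0$ once more. The net effect is
$y_0\leftarrow y_0+H_0x_0$. Each level splits into a bounded number of
sets of updates on disjoint pairs, and each such set is a product of a
bounded number of layers.
\end{proof}

\begin{lem}\label{lem:A}
The matrix $A$ can be applied with $n(\log n)^{1/2+o(1)}$ additions.
\end{lem}

\begin{proof}
Reversing an addition network transposes its matrix and changes its size
by $O(n)$, so we consider $A^T$ acting on bits. It sends a binary
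polynomial $b(x)$ of degree below $n$ to the normal-basis coordinates of
the $b(\alpha^{s_i})$. Changing a representative only rotates these
coordinates. As in the Frobenius FFT \cite{HL}, one value from each coset
is thus enough.

For $m>6$, Zsigmondy's theorem gives a prime $p$ modulo which $2$ has
order $m$. Write $n=pq$, $\zeta=\alpha^q$ and
$b(x)=\sum_{r<q}x^rb_r(x^q)$ with $\deg b_r<p$. Then
\begin{equation}\label{eq:ct}
 b(\alpha^{j+pl})=\sum_{r<q}\alpha^{jr}b_r(\zeta^j)\,(\alpha^p)^{rl}
 \qquad(0\le j<p,\ 0\le l<q).
\end{equation}
Let $\mathcal J$ contain one residue from each orbit of doubling modulo
$p$. Then $|\mathcal J|=1+(p-1)/m\le2p/m$, and the exponents $j+pl$ with
$j\in\mathcal J$ meet every coset modulo $n$.

We first compute the $b_r(\zeta^j)$. The values $b_r(1)$ cost $O(n)$ in
total. The binary matrix $(\Tr(\gamma\zeta^{ij}))_{i,j\ne0}$ becomes a
Hankel matrix when $i$ and $j$ are listed as powers of a primitive root
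modulo $p$; this is Rader's reindexing. Hence $q$ fixed binary products
of length $O(p)$, and $O(n)$ further additions, give
$\Tr(\gamma b_r(\zeta^j))$ for all $r$ and all $j\ne0$. If
$y=b_r(\zeta^j)$, the results along the orbit of $j$ are
$\Tr(\gamma y^{2^s})=\Tr(\gamma^{2^{m-s}}y)$ for $0\le s<m$. These are
the coordinates of $y$ in a fixed basis. For $j\in\mathcal J$, we convert
them to a polynomial basis by (F2).

For each $j\in\mathcal J$, Bluestein's identity reduces \eqref{eq:ct} to
$O(q)$ products by constants and one product by a fixed polynomial of
degree below $2q$ over $\F$. By Kronecker substitution, these amount to
one fixed binary product of length $O(qm)$ and $O(q)$ of length $O(m)$.

All the binary products in the two steps have total length $O(n)$, so
Lemma~\ref{lem:conv} gives the claimed cost. Finally, we return to the
normal bases, using (F2) for the full cosets and $O(m^2\sqrt n)$
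additions for the others.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(a).

\subsection{Lower Bounds on Multiplicative Complexities}
\label{sec:lower}
The proof of part (b) follows the row and column rank arguments of
Winograd and Auslander \cite{Win,AW}. In our setting, constants from
small subfields need separate treatment. For a subfield $G=\GF(q)$ of
$\F$ and $c\in\F$, let $e_G(c)$ be the dimension over $G$ of the span of
$\{c^{q^i}+c:i\ge1\}$.

\begin{lem}\label{lem:lower}
Let $G=\GF(q)\subseteq\F$ with $q=2^r$, and let $M\ge1$. Suppose a linear
algorithm for $W$ has $t$ multiplications by constants $c\notin G$, of
which $t'$ satisfy $e_G(c)\le M$. Then
\[
 t\ge2(n-rk)-n/M-t'.
\]
\end{lem}

\begin{proof}
View each computed value as a row vector in $\F^n$. Let $\phi$ raise all
entries to the power $q$. Then $\phi(W)=PW$, where $P$ is the permutation
matrix of $j\mapsto qj$. This permutation has at most $rk$ cycles, so
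$\rk(P+I)\ge n-rk$.

Let $\mathcal W_j$ be the $G$-span of $G^n$ and the results of the first
$j$ multiplications by constants outside $G$. Define
\begin{align*}
 X_j&=\operatorname{span}_\F\{\phi^i(v)+v: v\in\mathcal W_j,\ i\ge1\},\\
 Y_j&=\{y\in G^n:yW\in\mathcal W_j\},\qquad
 N_j=\{y\in G^n:yW\in X_j\}.
\end{align*}
Step $j$ produces $cv$ for some $v\in\mathcal W_{j-1}$, and
\begin{equation}\label{eq:step}
 \phi^i(cv)+cv\equiv(c^{q^i}+c)\,v\pmod{X_{j-1}}.
\end{equation}
Thus $X_j\subseteq X_{j-1}+\F v$. Each of $\dim_\F X_j$ and $\dim_GY_j$
therefore grows by at most one per step.

Initially $X_0=0$ and $Y_0=\{y\in G^n:yP=y\}$. At the end $Y_t=G^n$, and
$X_t$ contains the rows of $(P+I)W$. So each of the two dimensions grows
in at least $n-rk$ steps. At least $2(n-rk)-t$ steps increase both.

At such a step, $v\notin X_{j-1}$, and some $y\in G^n$ satisfies
$yW\in cv+\mathcal W_{j-1}$. The vector
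$y(P^i+I)W=\phi^i(yW)+yW$ lies in $X_j$, so $y(P^i+I)\in N_j$. By
\eqref{eq:step}, this vector is congruent to $(c^{q^i}+c)v$ modulo
$X_{j-1}$. Hence the $G$-linear map $N_j\to X_j/X_{j-1}$ induced by $W$
has rank at least $e_G(c)$. Its kernel is $N_{j-1}$, so $\dim_GN_j$ grows
by at least $e_G(c)$.

Since $\dim_GN_t\le n$, at most $n/M$ of these steps have $e_G(c)>M$.
It follows that $2(n-rk)-t\le n/M+t'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix an integer $M\geq1$. Let $G_0=\GF(2)$, and let $G_{i+1}\supseteq G_i$
be the subfield generated by all $c\in\F$ with $e_{G_i}(c)\le M$. Each
such $c$ is a root of a nonzero polynomial over $G_i$ of degree at most
$|G_i|^{M+1}$. So the sizes of $G_0,\dots,G_M$ are bounded in terms of
$M$ alone.

We may assume that the algorithm has at most $2n$ multiplications. Then
for some $i<M$, at most $2n/M$ of them use a constant in
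$G_{i+1}\setminus G_i$. Lemma~\ref{lem:lower} with $G=G_i$ shows that
there are at least $2n-3n/M-O_M(k)$ multiplications. Since $k=o(n)$ and
$M$ is arbitrary, the claim follows.
\end{proof}

For bilinear algorithms we can say more, because conjugating the diagonal
matrix $\Lambda$ over $\GF(2)$ is the same as squaring it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Start from \eqref{eq:bil} and work over the algebraic closure
$\overline\F$. Let $P$ be the permutation matrix of $j\mapsto2j$. Raising
entries to the power $2^i$ gives $P^iW=D+C\Lambda^{2^i}B$. For
$f=\sum_if_ix^i$ in $\overline\F[x]/(x^m-1)$, put
$\Lambda_f=\sum_if_i\Lambda^{2^i}$ and $f^*=\sum_if_i^2x^{i+1}$. Then
\begin{equation}\label{eq:mom}
 \Lambda_f^2=\Lambda_{f^*},\qquad
 C\Lambda_fB=f(P)W\quad\text{if }f(1)=0.
\end{equation}
Taking $f=x+1$ shows that $B$ and $C$ have rank at least $n-k$. Let
$\rho=\rk(CB)$. We prove two bounds that depend on $\rho$ in opposite
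ways.

Since $m$ is odd, the values of $f$ at the $m$-th roots of unity can be
prescribed freely. Call the set of roots where $f\ne0$ its support. As
$f^*(\chi^2)=\chi^2f(\chi)^2$, the support of $f^*$ consists of the
squares of the support of $f$. The matrix $P$ is diagonalizable, and each
root is an eigenvalue of multiplicity between $K$ and $k$. Squaring has
$o(m)$ orbits on the roots, because for every $j$ fewer than $2^{j+1}$
roots lie in orbits of size at most $j$.

Taking alternate elements of each orbit, choose a set $\Sigma$ of
$m/2-o(m)$ roots that is disjoint from its set of squares $\Sigma'$. In
particular $1\notin\Sigma\cup\Sigma'$. Let $f$ have support $\Sigma$. Let
$\Pi$ be the spectral projector of $P$ for $\Sigma'$, which has rank
$\eta=n/2-o(n)$. Put $C'=\Pi C\Lambda_f$ and $B'=\Lambda_fBW^{-1}\Pi$. By
\eqref{eq:mom},
\[
 \begin{pmatrix}C\\C'\end{pmatrix}\begin{pmatrix}B&B'\end{pmatrix}
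 =\begin{pmatrix}CB&0\\0&\Pi f^*(P)\Pi\end{pmatrix},
\]
and the last block has rank $\eta$. Since $C'B=0$ and $\rk(C'B')=\eta$,
the right factor has rank at least $\rk B+\eta$. Likewise the left factor
has rank at least $\rk C+\eta$. The inner dimension is $t$, so
Sylvester's rank inequality gives
\begin{equation}\label{eq:lb1}
 t\ge2(n-k+\eta)-(\rho+\eta)=\tfrac52n-\rho-o(n).
\end{equation}

Next pick one root from each orbit other than $\{1\}$. Let $\mathcal N$
be the space of all $f$ whose support lies among these roots. For
$c\in\F\setminus\GF(2)$, the linear functional
$f\mapsto\sum_if_ic^{2^i}$ is not zero on $\mathcal N$. Otherwise, by
repeated squaring, it would vanish on every $f$ supported at a single
root other than $1$. It would then vanish on $x+1$, giving $c^2=c$.
Because $\overline\F$ is infinite, some $f\in\mathcal N$ therefore makes
$\Gamma=\Lambda_f$ invertible.

By \eqref{eq:mom}, both $C\Gamma B$ and $C\Gamma^2B$ have rank $o(n)$.
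Applying $C$ to column spaces shows that
\[
 \rk\begin{pmatrix}B&\Gamma B\end{pmatrix}-\rk(\Gamma B)
 \ge\rk(CB)-\rk(C\Gamma B)=\rho-o(n).
\]
Both $\Gamma B$ and $C\Gamma$ have rank at least $n-k$, while
$C\Gamma\begin{pmatrix}B&\Gamma B\end{pmatrix}$ has rank $o(n)$.
Sylvester's inequality now gives $t\ge2n+\rho-o(n)$. Adding this to
\eqref{eq:lb1} yields $2t\ge\frac92n-o(n)$.
\end{proof}

\subsection{Discussions}
Table~\ref{tab:cmp} compares Theorem~\ref{thm:main} with earlier bounds.
Following \cite{WY}, the total complexity charges $2m-1$ additions for a
multiplication. The additive FFTs are those of Gao and Mateer \cite{GM};
recent variants \cite{SBG} also use at least $\frac12n\log_2n$
multiplications, up to lower-order terms.

\begin{table}[htb]
\centering
\small
\caption{Complexities of the DFT of length $n=2^m-1$ over $\GF(2^m)$.
Logarithms are binary. Entries with explicit constants omit a factor
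$1+o(1)$.}
\label{tab:cmp}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & $m$ & Multiplicative & Additive & Total\\
\hline
CFFT \cite{WY} & any & $O(n(\log n)^{\log\frac32})$ &
 $O(n^2/(\log n)^{\log\frac83})$ & $O(n^2/(\log n)^{\log\frac83})$\\
Additive FFT \cite{GM} & any & $O(n\log n)$ & $O(n\log^2n)$ &
 $O(n\log^2n)$\\
Additive FFT \cite{GM} & $2^j$ & $O(n\log n)$ & $O(n\log n\log\log n)$ &
 $O(n\log^2n)$\\
Reported in \cite{Tom} & any & $n(\log n)^{1/2+o(1)}$ &
 $n(\log n)^{1/2+o(1)}$ & $n(\log n)^{3/2+o(1)}$\\
\hline
This paper & odd & $2.5\,n$ & $n(\log n)^{1/2+o(1)}$ & $5\,n\log n$\\
This paper & even & $2.75\,n$ & $n(\log n)^{1/2+o(1)}$ & $5.5\,n\log n$\\
\hline
Any linear & any & $\ge2\,n$ & & $\ge4\,n\log n$\\
Any bilinear & odd & $\ge2.25\,n$ & & $\ge4.5\,n\log n$\\
\hline
\end{tabular}
\end{table}

The least total complexity of a linear algorithm is thus
$\Theta(n\log n)$, and CFFTs attain it within a factor $11/8+o(1)$. For
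odd $m$ the factor is $5/4+o(1)$, and among bilinear algorithms it is
$10/9+o(1)$. By \eqref{eq:lb1}, a bilinear algorithm can improve the
constant $5/2$ for odd $m$ only if $CB$ has rank $\Omega(n)$.

The only recent result used in the proofs is (F1). If it is replaced by
the ordinary butterfly network for $Z^{\otimes j}$, the multiplication
counts are unchanged and the additions become
$n\log n\,(\log\log n)^{O(1)}$.

The additive exponent $1/2$ is conditionally optimal. By Lucas' theorem,
the map $f(x)\mapsto f(x+1)$ on polynomials of degree below $2^{m-1}$ has
matrix $V^{\otimes(m-1)}$. It can be computed by a DFT, a rearrangement
of the values together with $f(0)$, and an inverse DFT. Under
Hypothesis~F of \cite{Tom}, Theorem~E(b) there shows that this matrix
needs $\Omega(n\sqrt{\log n})$ gates over every field. Under that
hypothesis, a linear DFT algorithm with $O(n)$ multiplications therefore
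needs $\Omega(n\sqrt{\log n})$ additions.

\section{Implementation of the New CFFTs}
The multiplication stage has a regular structure. A batch passes at most
ten times through one bank of constant multipliers, namely $\Delta[S]$.
Before and after each pass come the addition networks of \eqref{eq:diag},
which are built from butterflies, cyclic shifts and fixed $3\times3$
binary maps. The multiplier bank is the same for all passes and all
batches. For even $m$, one further multiplication stage follows on half
of the blocks.

The savings appear only at large lengths. A batch must be small compared
with $K$ while $|S_{w+1}|/|S_w|$ stays close to one, and this requires
large $m$. The bounds (F1), (F2) and (F4) are also asymptotic. We claim
no improvement over the optimized CFFTs of \cite{CY,Fed} at the lengths
used in present decoders.

\end{document}
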